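\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}
\newcommand{\e}{\epsilon}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\Ball}{\mathrm{Ball}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of constant factor approximation\\ for earth mover distance over doubling metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The earth mover distance (EMD) is the least cost of transporting one distribution on a metric space to another. In 2010, Shi Li proved that an $n$-point metric of doubling dimension $\alpha$ can be preprocessed in $\tilde O(n^2)$ time into a structure of size $\tilde O(n^{1+\e})$ which estimates EMD within a factor $O(\alpha/\e)$ in $\tilde O(n)$ time.

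We give a short proof of this theorem, with size $\tilde O(n)$ and ratio $O(\alpha)$. The data structure is a greedy spanner together with one random path from each point to a common root. A query repeats one multiplicative update $O(\log^3 n)$ times. The proof consists of three elementary lemmas, all proved here, and its only subroutines are sorting and Dijkstra's algorithm.

In a separate section, the same random paths give a short proof of Li's second result, an encoding of distributions from which EMD can be estimated in $\tilde O(n^\e)$ time.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric on $n$ points, and let $\mu,\nu$ be probability distributions on $X$. Their \emph{earth mover distance} is
$$\EMD_X(\mu,\nu)=\min_{\pi}\sum_{p,q\in X}\pi(p,q)\,d(p,q),$$
where $\pi\ge 0$ has marginals $\mu$ and $\nu$.

Tree embeddings approximate EMD within $O(\log n)$ in any metric \cite{Cha02,FRT04}. In the plane, Indyk \cite{Ind07} obtained a constant factor in near linear time. Li \cite{Li10} extended this to metrics of bounded doubling dimension. His proof embeds $X$ into a random tree with added links between siblings, and splits EMD on that graph into many small instances. It then estimates every instance by further tree embeddings, selects a few by importance sampling, and solves those exactly. Agarwal et al.\ \cite{AFPVX17} also treat doubling metrics, with a running time that is $n^{1+\e}$ for polynomial spread.

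A second route is available today: replace $X$ by a sparse spanner, such as that of Filtser and Neiman \cite{FN18}, and run a near linear time solver for uncapacitated minimum cost flow \cite{ASZ20,JLi20,Fox24}. The difficulty then lies in the solver. Following Sherman \cite{She17}, these solvers construct a crude linear estimate of the cost that is valid for \emph{all} demands at once, and then boost its accuracy. The simplest one we know is due to Fox \cite{Fox24}. It builds the estimate from Thorup--Zwick distance oracles on a sequence of graph minors, and calls the boosting framework of Zuzic \cite{Zuz23}. As Fox explains, a single random tree cannot be used directly, because it distorts some pairs badly. For point sets in $\ell_1$, Beretta, Cohen-Addad, Jayaram and Waingarten \cite{BCJW25} get around this by perturbing the points until a sampled quadtree is good for every pair. That idea is the closest precedent for our argument.

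\subsection{Our contribution}

We give a simpler proof of the main theorem of \cite{Li10}, Theorem 1.1 there, in the following form.

\begin{theorem}[Approximation algorithm]\label{thm:main}
Given a metric $(X,d)$ on $n\ge2$ points and its doubling dimension $\alpha$, one can build in $\tilde O(n^2)$ time a random data structure of size $\tilde O(n)$ with the following property. For any two distributions $\mu,\nu$ on $X$, a query takes $\tilde O(n)$ time and returns a number $D$ which, with probability at least $2/3$, satisfies
$$\EMD_X(\mu,\nu)\le D\le 248\lceil\alpha\rceil\,\EMD_X(\mu,\nu).$$
\end{theorem}

Li's statement allows size $\tilde O(n^{1+\e})$ and ratio $O(\alpha/\e)$, so it follows for every $0<\e<1$. The dimension $\alpha$ may grow with $n$, and we assume nothing about the spread of $X$ or the masses in $\mu$ and $\nu$.

The contribution is the proof, since bounds of this shape are also what the second route leads to. Compared with \cite{Li10}, the proof needs no linked trees, no splitting into small instances, no importance sampling and no exact solver. Compared with the flow solvers and with \cite{BCJW25}, it needs no estimate that is good for all demands, no perturbation of the metric and no search for the optimal value. The step that makes this possible is Lemma \ref{lem:update}.

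The second result of \cite{Li10} also has a short proof, which we give in Section \ref{sec:encoding}. That section is not used for Theorem \ref{thm:main}.

\begin{theorem}[Encoding scheme]\label{thm:encoding}
Fix $0<\e<1$. Given $(X,d)$ and $\alpha$, one can build in $\tilde O(n^2)$ time a random data structure of size $\tilde O(n^{1+\e})$ which maps any distribution $\mu$, in $\tilde O(n)$ time, to a vector $F(\mu)$ of length $\tilde O(n)$. From $F(\mu)$, $F(\nu)$ and the structure, one can compute in $\tilde O(n^\e)$ time a number $D$ with $\EMD_X(\mu,\nu)\le D\le O(\alpha/\e)\,\EMD_X(\mu,\nu)$ with probability at least $2/3$.
\end{theorem}

\subsection{Preliminaries}

Operations on real numbers have unit cost, and $\tilde O(\cdot)$ hides a fixed power of $\log n$. We write $H_n=1+\frac12+\dots+\frac1n$. Balls are closed.

The \emph{doubling dimension} is the least $\alpha$ for which each ball is covered by at most $2^\alpha$ balls of half its radius. Since $n\ge2$, we have $1\le\alpha\le\log_2 n$. A set is \emph{$r$-separated} if its points are pairwise more than $r$ apart. An \emph{$r$-net} is a maximal $r$-separated subset, so every point is within $r$ of it. Halving the radius $\lceil\log_2(2\rho/r)\rceil$ times shows that, for $\rho\ge r$,
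\begin{equation}\label{eq:packing}
\text{an $r$-separated subset of a ball of radius $\rho$ has at most $(4\rho/r)^\alpha$ points.}
\end{equation}

Let $\delta_p\in\mathbb R^X$ be the unit vector at $p$. An \emph{arc} is an ordered pair $a=(p,q)$ of distinct points; put $d_a=d(p,q)$ and $\chi_a=\delta_p-\delta_q$. A \emph{flow} is a real vector $f$ indexed by arcs, and a \emph{demand} is a vector $b\in\mathbb R^X$ with sum zero. Define
$$\partial f=\sum_a f_a\chi_a,\qquad \|f\|=\sum_a d_a|f_a|,\qquad \|b\|_X=\min\{\|f\|:\partial f=b\}.$$
Then $\|\cdot\|_X$ is a norm on demands, and $\EMD_X(\mu,\nu)=\|\mu-\nu\|_X$. Indeed, a transport plan is a flow. Conversely, a flow decomposes into paths and cycles, and we can drop the cycles and shortcut the paths.

\section{Overview of the algorithm}

We store two ways of moving mass. The first is a sparse spanner $G$. It contains a flow $f^*$ that meets the demand $b=\mu-\nu$ at cost $O(\alpha)\|b\|_X$, but we do not know this flow. The second is a sparse random matrix $R$ that turns any demand into a flow meeting it, at an expected loss of $O(\log n)$. Both are built in Section \ref{sec:structure}.

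A query keeps a flow $f$ on $G$ and lets $R$ move whatever is left over. In each round, every $f_a$ is multiplied by a factor close to $1$, which depends on what an extra unit of flow on $a$ would save.

The point is to measure this saving in units of $w_a=\|R\chi_a\|$, the price that $R$ charges for the arc, rather than in units of its length $d_a$. In these units the saving always lies in $[-2,1]$, however badly $R$ distorts $a$. The error of the iteration is then governed by the single number $\sum_a w_af^*_a$. Since $f^*$ does not depend on $R$, Markov's inequality bounds this number. Section \ref{sec:update} gives the details.

\section{The spanner and the random routes}\label{sec:structure}

\subsection{A sparse spanner of stretch $O(\alpha)$}

We use the ordered greedy spanner studied by Bhore, Filtser, Khodabandeh and T\'oth \cite{BFKT22}. The analysis combines the usual girth argument for greedy spanners \cite{ADDJS93,BFKT22} with \eqref{eq:packing}.

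Let $g=\lceil\alpha\rceil$ and $t=8g$. Number the points $p_1,\dots,p_n$ arbitrarily, and start with the edgeless graph $G$ on $X$. For $i=2,\dots,n$, examine the pairs $p_ip_j$ with $j<i$ in order of increasing distance. Add the edge $p_ip_j$, with length $d(p_i,p_j)$, if the current graph has $d_G(p_i,p_j)>t\,d(p_i,p_j)$. Once a pair has been examined, it satisfies $d_G\le t\,d$.

\begin{lemma}\label{lem:spanner}
The graph $G$ has $O(nt^2\log t)=\tilde O(n)$ edges and can be built in $\tilde O(n^2)$ time.
\end{lemma}

\begin{proof}
Choose $2^k$-nets $N_k$ of $X$, for $k\in\mathbb Z$, with $N_{k+1}\subseteq N_k$, by extending each net to the next finer one. Fix $k$ and put $r=2^k$. Let $E_k$ be the set of edges of $G$ with length in $(tr,2tr]$. Moving their endpoints to nearest points of $N_k$ gives a multigraph $G_k$ on $N_k$, in which adjacent vertices are at most $3tr$ apart.

\emph{$G_k$ has no cycle of length $\ell\le2g$}, counting loops and parallel edges as cycles. Otherwise, let $pq\in E_k$ be the edge of the cycle that was added last. The rest of the cycle joins $p$ to $q$ by $\ell-1$ earlier edges and $\ell$ gaps, where a gap is a pair of endpoints moved to the same net point. A gap has length at most $2r<d(p,q)$, and neither of its points is numbered after both $p$ and $q$. So every gap of nonzero length was examined before $pq$. When $pq$ was examined we therefore had
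$$d_G(p,q)\le(2\ell-1)\,2tr<8gtr=t^2r<t\,d(p,q),$$
and $pq$ would not have been added.

\emph{Every nonempty subgraph of $G_k$ has a vertex of degree at most $2t^2$.} Otherwise, more than $(2t^2)^g$ non-backtracking walks of length $g$ start at one of its vertices. They end at distinct net points, since there are no short cycles. These points lie in a ball of radius $3gtr\le t^2r/2$, which contradicts \eqref{eq:packing}. Deleting vertices of low degree one at a time, we see that any set $W$ of vertices spans at most $2t^2|W|$ edges.

Now take $W_k=N_k\setminus N_{k+j}$, where $j=\lceil\log_2 6t\rceil$. Points of $N_{k+j}$ are more than $6tr$ apart, so in $G_k$ no two of them are adjacent or have a common neighbor. Hence $|E_k|\le(2t^2+1)|W_k|$. Each point lies in at most $j$ of the sets $W_k$, so $G$ has at most $(2t^2+1)jn$ edges.

To build $G$, sort the distances from each $p_i$, and rerun Dijkstra's algorithm from $p_i$ whenever an edge is added. There are $\tilde O(n)$ runs, each taking $\tilde O(n)$ time.
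\end{proof}

\subsection{Routing every point to a common root}

This construction and its analysis are those of \cite{CKR01,FRT04}, expressed through least-element lists \cite{Coh97,KKMPT08}. We need only paths, not a tree, and we include the proof.

Order $X$ uniformly at random, and let $o$ be the first point. Let $c(p,r)$ be the first point of $\Ball(p,r)$. Independently choose $\theta$ uniformly in $[0,1)$, and put $r_k=2^{k+\theta}$ and $c_k(p)=c(p,r_k)$ for $k\in\mathbb Z$. As $k$ increases, $c_k(p)$ moves from $p$ to $o$. The steps $(c_k(p),c_{k+1}(p))$ with distinct ends form a path, the \emph{route} of $p$.

Let $R$ be the linear map that sends $\delta_p$ to the unit flow along this route. Since $\partial R\delta_p=\delta_p-\delta_o$, every demand $b$ satisfies
\begin{equation}\label{eq:routing}
\partial Rb=b,\qquad\text{and hence}\qquad\|Rb\|\ge\|b\|_X.
\end{equation}
In particular, $w_a:=\|R\chi_a\|\ge d_a$ for every arc $a$. Let $s$ be the total number of steps in all routes, and put $\kappa=13H_n$.

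\begin{lemma}\label{lem:routes}
The routes can be computed in $\tilde O(n^2)$ time. Moreover, $\E s\le nH_n$, and $\E w_a\le\kappa d_a$ for every arc $a$.
\end{lemma}

\begin{proof}
List the points by increasing distance from $p$. A point $z\ne p$ enters $\Ball(p,r_k)$ at $k=\lceil\log_2d(p,z)-\theta\rceil$, so one scan of the list finds the route. The $j$th point of the list can be on the route only if it comes first in the random order among the $j$ nearest points. This has probability $1/j$, so $\E s\le nH_n$.

Fix $a=(p,q)$ and let $P(r)=\Pr[c(p,r)\ne c(q,r)]$. This event requires the first point of $\Ball(p,r)\cup\Ball(q,r)$ to lie in only one of the two balls. List the points as $z_1,\dots,z_n$ by increasing distance from $\{p,q\}$. The radii for which $z_j$ lies in exactly one ball form an interval of length at most $d_a$. For such a radius the union contains $z_1,\dots,z_j$, so $z_j$ is first with probability at most $1/j$. Thus $\int_0^\infty P(r)\,dr\le H_nd_a$. If $I_k$ is the indicator of $c_k(p)\ne c_k(q)$, then
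\begin{equation}\label{eq:cut}
\E\sum_k r_kI_k=\int_{-\infty}^{\infty}2^yP(2^y)\,dy\le\frac{H_nd_a}{\ln2}.
\end{equation}
Step $k$ of either route has length at most $r_k+r_{k+1}=3r_k$, and the two steps cancel in $R\chi_a$ when $I_k=I_{k+1}=0$. Therefore $w_a\le\sum_k6r_k(I_k+I_{k+1})=9\sum_kr_kI_k$. Finally, $9/\ln2<13$.
\end{proof}

\section{Multiplicative updates, proof of Theorem \ref{thm:main}}\label{sec:update}

Let $A$ consist of both orientations of every edge of $G$, and let $m=|A|$. Fix a demand $b\ne0$. For a flow $f$ on $A$, define
$$\cost(f)=\|f\|+\|R(b-\partial f)\|.$$
By \eqref{eq:routing}, the flow $f+R(b-\partial f)$ meets the demand $b$. So $\cost(f)\ge\|b\|_X$ for every $f$.

Algorithm \ref{alg:query} approximately minimizes this cost. Its update is the unnormalized exponentiated gradient method \cite{KW97} in linearized form \cite{CMS07}. The vector $\phi$ is the usual dual vector of a linear cost estimate \cite{She17,Zuz23}.

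\begin{algorithm}[ht]
\caption{$estimate(b,\eta,K)$}\label{alg:query}
\begin{algorithmic}[1]
\STATE $Z\leftarrow\|Rb\|$, and $f_a\leftarrow Z/(mw_a)$ for every $a\in A$;
\FOR{$K$ rounds}
\STATE $h\leftarrow R(b-\partial f)$, and record $\cost(f)=\|f\|+\|h\|$;
\STATE $\phi_p\leftarrow\sum_{a\text{ on the route of }p}d_a\sign(h_a)$ for every $p\in X$;
\STATE $f_a\leftarrow f_a(1+\eta\gamma_a)$ for every $a=(p,q)\in A$, where $\gamma_a=(\phi_p-\phi_q-d_a)/w_a$;
\ENDFOR
\RETURN the smallest recorded cost $D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:update}
Let $0<\eta\le1/4$. Let $f^*\ge0$ be any flow on $A$ with $\partial f^*=b$, and put $L=\sum_aw_af^*_a$. Then
$$D\le\|f^*\|+4\eta L+\frac{L\ln(mL/Z)}{\eta K}.$$
\end{lemma}

\begin{proof}
In each round, $\langle\phi,x\rangle=\sum_ad_a\sign(h_a)(Rx)_a$ for all $x\in\mathbb R^X$. Taking $x=\chi_a$ with $a=(p,q)$ gives $|\phi_p-\phi_q|\le w_a$. Since $d_a\le w_a$, we get $|\gamma_a|\le2$, so $f$ stays positive. Taking $x=b-\partial f$ gives $\langle\phi,b-\partial f\rangle=\|h\|$, and so
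\begin{equation}\label{eq:gap}
\sum_{a\in A}w_a\gamma_a(f_a-f^*_a)=\langle\phi,\partial f-b\rangle-\|f\|+\|f^*\|=\|f^*\|-\cost(f).
\end{equation}

Consider the weighted relative entropy
$$\Psi(f)=\sum_{a\in A}w_a\Big(f^*_a\ln\frac{f^*_a}{f_a}+f_a-f^*_a\Big),$$
with $0\ln0=0$. Every term is nonnegative. At the start, $f^*_a/f_a\le mL/Z$ and $\sum_aw_af_a=Z=\|R\partial f^*\|\le L$, so $\Psi\le L\ln(mL/Z)$. Now use \eqref{eq:gap} and the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. One round changes $\Psi$ by
$$\sum_{a\in A}w_a\big(\eta\gamma_af_a-f^*_a\ln(1+\eta\gamma_a)\big)\le\eta\big(\|f^*\|-\cost(f)\big)+4\eta^2L.$$
Summing over the rounds gives $0\le L\ln(mL/Z)+\eta K(\|f^*\|-D+4\eta L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We store $G$, the routes, the lengths of their arcs, and $w_a$ for $a\in A$. If $s>6nH_n$, which has probability at most $1/6$, we give up. Otherwise the size is $\tilde O(n)$. Each $w_a$ is found by comparing two routes, so by Lemmas \ref{lem:spanner} and \ref{lem:routes} the preprocessing takes $\tilde O(n^2)$ time.

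Given a query, put $b=\mu-\nu$, and return $0$ if $b=0$. Otherwise run Algorithm \ref{alg:query} with
$$\eta=1/\kappa,\qquad K=\lceil\kappa^2\ln(6\kappa tm)\rceil=O(\log^3n).$$
A round takes $O(m+s)=\tilde O(n)$ time, and we always have $D\ge\|b\|_X$.

Let $f^*$ send the mass of an optimal transport plan along shortest paths of $G$. Then $\|f^*\|\le t\|b\|_X$, and $f^*$ does not depend on the routes. By Lemma \ref{lem:routes}, $\E L\le\kappa t\|b\|_X$. So with probability at least $1-\frac16-\frac16$, we do not give up and $L\le6\kappa t\|b\|_X$. In that case $L/Z\le6\kappa t$ by \eqref{eq:routing}, and Lemma \ref{lem:update} gives
\[D\le\|f^*\|+5L/\kappa\le31t\|b\|_X=248\lceil\alpha\rceil\,\EMD_X(\mu,\nu).\qedhere\]
\end{proof}

\section{Encoding the routes, proof of Theorem \ref{thm:encoding}}\label{sec:encoding}

For sublinear time we do split EMD into small instances, as in \cite{Ind07,Li10}, but we read them off the routes. Put $M=2n^{\e/5}$. A \emph{block} is a set of between $2$ and $M$ points whose diameter is at most $M$ times its smallest distance.

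\begin{lemma}\label{lem:blocks}
One can sample routes with $\E s\le nH_n$, and construct from them, in $\tilde O(Ms)$ further time, blocks $S_i$ and sparse matrices $Y_i$ of total size $O(s)$ with the following properties. Each $Y_i$ maps $\mathbb R^X$ to demands supported on $S_i$. For every demand $b$, the sum $Q(b)=\sum_i\|Y_ib\|_X$ satisfies $Q(b)\ge\|b\|_X$ and $\E Q(b)\le O(\alpha/\e)\|b\|_X$.
\end{lemma}

\begin{proof}
Since $Q$ is a seminorm, it suffices to prove the upper bound for $b=\chi_a$, where $a=(p,q)$. Put $\Lambda=n^{\e/(20\alpha)}$. If $\Lambda<2$, then $\kappa=O(\alpha/\e)$. In this case each arc $e$ used by a route gives a two-point block with $Y_eb=(Rb)_e\chi_e$. Then $Q(b)=\|Rb\|$, and \eqref{eq:routing} and Lemma \ref{lem:routes} apply.

If $\Lambda\ge2$, build the routes with $r_k=\Lambda^{k+\theta}$. The proof of Lemma \ref{lem:routes} still gives $\E s\le nH_n$, and it gives \eqref{eq:cut} with $\ln\Lambda$ in place of $\ln2$. Group the steps $(v,u)=(c_k(z),c_{k+1}(z))$ of all routes by the pair $(k,u)$. For each group, choose greedily an $r_k$-net of its endpoints that contains $u$, and let $\bar v$ be a net point nearest to $v$. The net lies in $\Ball(u,2\Lambda r_k)$. So it has at most $(8\Lambda)^\alpha\le\Lambda^{4\alpha}\le M$ points, and the ratio of any two of its distances is at most $4\Lambda\le M$.

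This net is the block with index $(k,u)$, and $\{v,\bar v\}$ is the block with index $(k,u,v)$. If step $k$ of the route of $z$ is $(v,u)$, set
$$Y_{k,u,v}\,\delta_z=\delta_v-\delta_{\bar v},\qquad Y_{k,u}\,\delta_z=\delta_{\bar v}-\delta_u.$$
All other columns are zero, and one-point sets are discarded. Since $\sum_iY_i\delta_z=\delta_z-\delta_o$, we have $\sum_iY_ib=b$ for every demand $b$. Thus $Q(b)\ge\|b\|_X$.

Consider the contribution of level $k$ to $Q(\chi_a)$. It is zero if $I_k=I_{k+1}=0$. It is at most $2(r_k+2r_{k+1})\le5r_{k+1}$ if $I_{k+1}=1$. In the remaining case, $I_k=1$ and $c_{k+1}(p)=c_{k+1}(q)=u$. With $v=c_k(p)$, $v'=c_k(q)$ and $\bar u=u$, the contribution is then at most $2r_k+d(\bar v,\bar v')\le6r_k+d_a$. This case forces $d_a\le2r_{k+1}$, so $d_a\le2r_k$ for all but at most one such $k$. Altogether, $Q(\chi_a)\le d_a+13\sum_kr_kI_k$, whose expectation is at most $(1+13H_n/\ln\Lambda)d_a=O(\alpha/\e)d_a$.
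\end{proof}

To estimate $Q$ we use two standard sketching tools in place of Li's binary importance sampling. Exponential scaling turns a sum into a maximum \cite{ST10,And17}, and a dyadic search finds a large coordinate \cite{CM05}.

\begin{proof}[Proof of Theorem \ref{thm:encoding}]
Let $C=21$. Apply Lemma \ref{lem:blocks}, giving up if $s>CnH_n$. Store the matrices and the distances inside each block, which takes $\tilde O(Mn)$ space. Let $\Delta_i$ be the diameter of $S_i$, and draw independent exponential variables $\xi_i$ of mean $1$.

\emph{Encoding.} Let $x(\mu)$ be the concatenation of the vectors $(\Delta_i/\xi_i)Y_i\mu\in\mathbb R^{S_i}$, padded with zeros to length $N=2^\ell=\tilde O(n)$. View its coordinates as the leaves of a complete binary tree. During preprocessing, draw independent $\sigma_1,\dots,\sigma_N$ uniformly from $[-1,1]$. The encoding $F(\mu)$ lists all $Y_i\mu$ and, for every tree node $J$, the sum $T_J(\mu)=\sum_{j\text{ below }J}\sigma_jx_j(\mu)$. It takes $\tilde O(n)$ time to compute. Since $F$ is linear, any entry of $F(b)$, for $b=\mu-\nu$, is available in constant time.

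\emph{Estimation.} Descend the tree level by level. Among the children of the nodes kept so far, keep the $B$ with largest $|T_J(b)|$, where $B$ is a large enough constant times $M^2\log^2n$. For each block containing a surviving leaf, compute $Q_i=\|Y_ib\|_X$. Orlin's algorithm \cite{Orl93} solves such an uncapacitated flow problem on at most $M$ vertices in $O(M^3\log M)$ time. Return $C$ times the largest $Q_i/\xi_i$ found. The total time is $\tilde O(M^5)=\tilde O(n^\e)$.

\emph{Analysis.} If $b=0$ the answer is $0$, so assume $b\ne0$. Write $Q=Q(b)$, $x=x(b)$ and $V=\max_iQ_i/\xi_i$. Let $j^*$ be the largest coordinate of $x$, in absolute value, within a block attaining $V$. We give up with probability at most $1/C$, and the following statements fail with total probability at most $6/C$.
\begin{enumerate}
\item $Q\le O(\alpha/\e)\|b\|_X$. By Markov's inequality this fails with probability at most $1/C$.
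\item $Q/C\le V\le CQ$. Since $\Pr[V\le y]=e^{-Q/y}$, this fails with probability at most $2/C$.
\item $\sum_iQ_i/\xi_i\le C(1+\ln CN)Q$. Some $\xi_i$ is below $1/(CN)$ with probability at most $1/C$, and $\int_{1/(CN)}^\infty y^{-1}e^{-y}\,dy\le1+\ln CN$. By Markov's inequality the statement fails with probability at most $2/C$.
\item $|T_J(b)|>|x_{j^*}|/(C\ell)$ for all $\ell$ non-root nodes $J$ on the path to $j^*$. Condition on everything except $\sigma_{j^*}$. Each node then fails with probability at most $1/(C\ell)$.
\end{enumerate}
So with probability at least $2/3$ we do not give up and all four statements hold. Assume this.

Moving a unit of mass between two points of $S_i$ costs between $\Delta_i/M$ and $\Delta_i$, so $2Q_i\le\Delta_i\|Y_ib\|_1\le2MQ_i$. Hence $|x_{j^*}|\ge2V/M$, and by statements 2 and 3, $\|x\|_1\le O(M^2\log n)|x_{j^*}|$. On each level of the tree, $\sum_J|T_J(b)|\le\|x\|_1$, so at most $B$ nodes exceed the threshold in statement 4. The path to $j^*$ therefore survives. The algorithm returns $CV\in[Q,C^2Q]$, and statement 1, together with $Q\ge\|b\|_X$, completes the proof.
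\end{proof}

\section{Conclusions}

Li's approximation theorem follows from a greedy spanner, one sample of random routes and a multiplicative update. In that proof the doubling dimension is used only to count the edges of the spanner. The query algorithm applies to any spanner of any metric. With $\eta=\zeta/\kappa$ and $K$ multiplied by $\zeta^{-2}$, for $0<\zeta<1$, the same calculation loses only a factor $1+30\zeta$ beyond the stretch of the spanner.

\end{document}
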